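# Exact Convex Monotone Realizations of Strongly Convex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The terminal cost of a nonlinear control system is convex in the control if the dynamics and the cost are convex, and nondecreasing in the state. A converse is proved here. For twice continuously differentiable data, a finite horizon, a compact convex control set and bounded trajectories, every cost that is strongly convex in the $L^2$ norm is exactly the output of such a convex monotone system. This system has finitely many states and is piecewise continuous in time, and the identity holds for all measurable controls. Thus a cost is convex if and only if every positive quadratic regularization of it has such a realization. For polynomial data, a strongly convex cost is moreover represented exactly by linear dynamics subject to a linear matrix inequality. Strong convexity cannot be weakened to convexity: a convex polynomial example with four states has no finite convex monotone realization.**

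## I. INTRODUCTION

This article concerns the optimal control problem

$$\inf_{u\in\mathcal U}\ J(u)\equiv\phi(x(T,u)),\tag{1}$$

where $\mathcal U$ is the set of measurable controls with values in a compact convex set, and $x(\cdot,u)$ solves

$$\dot x=f(t,u(t),x)\quad\text{a.e. in }[0,T],\qquad x(0)=x_0.\tag{2}$$

The question addressed is which functionals of this form are convex.

The standard sufficient condition is that $f$ and $\phi$ be convex, and nondecreasing in the state. It is used by Azhmyakov and Raisch [2], and variants appear in [3], [4], [5]. Scott and Barton [1] turned the underlying argument into a method for nonconvex problems. They build an auxiliary system whose right-hand side propagates convexity and concavity, and so obtain a convex relaxation of (1) without discretizing the control.

The condition is far from necessary. Any sufficiently smooth problem becomes convex when a large enough quadratic control penalty is added, whatever its dynamics. Kircher and Zhang [4] list the extent of the class of convex problems as a topic for further study. The question also bears on the approach of [1], since auxiliary systems that are convex for other reasons might yield relaxations that no propagation argument can produce.

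It is shown here that the sufficient condition becomes necessary once additional states and an arbitrarily small regularization are allowed. Under Assumption 1 below, the following statements are proved.

1. If $J$ is strongly convex, then it is exactly the output of a finite-dimensional, time-varying convex monotone system (Theorem 1). Hence $J$ is convex if and only if $J+\varepsilon\int_0^T|u|^2dt$ has such a realization for every $\varepsilon>0$.
2. If $J$ is strongly convex and the data are polynomial, then $J(u)$ is the optimal value of a problem with linear dynamics, a linear cost, and one pointwise linear matrix inequality (LMI) in which $u$ enters affinely (Theorem 2).
3. The regularization in the first statement cannot be omitted. In an example with four states, at least a constant times $\log(1/\varepsilon)$ states are needed (Theorem 3).

For linear-quadratic problems, exact converses are classical: a Riccati equation exhibits the cost as an integral of squares [6]. The related results for nonlinear problems concern approximation. Input-convex and log-sum-exp networks approximate convex functions of finitely many variables [7], [8]. Occupation measure hierarchies [9] and complete search methods [10], [11] approximate the optimal value, under their respective hypotheses, and do not require convexity. Exact LMI representations are known for positively curved convex sets in finite dimensions [12], [13], and Theorem 2 is a counterpart in the space of controls. To our knowledge, no exact converse was available for general nonlinear systems.

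### A. Basic approach

Let $I=[0,T]$, let $U\subset\mathbb R^m$ be compact and convex with nonempty interior, and define

$$\mathcal U\equiv\{u\in (L^1(I))^m:u(t)\in U\text{ a.e.}\},\qquad E_t(u)\equiv\int_0^t|u(s)|^2ds,\qquad E\equiv E_T.$$

The functional $J$ is *strongly convex* if $J-\mu E$ is convex on $\mathcal U$ for some $\mu>0$. Control values are denoted by $p$, and $U_\delta$ is the closed $\delta$-neighborhood of $U$. The $C^r$ norm is the supremum of the absolute values of all partial derivatives of order at most $r$. Boxes and polytopes are compact with nonempty interior, and vector inequalities hold componentwise.

*Assumption 1:* The maps $f:I\times\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ and $\phi:\mathbb R^n\to\mathbb R$ are continuous, together with their first and second derivatives in $(p,x)$. The solutions of (2) exist on $I$ and are bounded uniformly in $u\in\mathcal U$.

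Fix a box $X$ containing the unit neighborhood of all trajectories, and let $X'=X+[-1,1]^n$.

The proof has two parts. In §III it is shown that certain small functionals of the trajectory can be realized exactly at the price of a small multiple of $E$. In §IV, conjugate duality in the future controls gives a convex monotone recursion on a time grid of width $h$. Its functions have derivatives bounded independently of $h$. In §V this recursion is driven by an arbitrary measurable control, and all of its errors are realized by §III. The total price is $O(h)E$, which strong convexity can pay.

## II. CONVEX MONOTONE SYSTEMS

A *stage* is one of finitely many closed intervals into which the time horizon is divided.

*Definition 1:* The system

$$\dot z=F(t,u(t),z),\qquad z(0)=z_0\in\mathbb R^N,\tag{3}$$

is *convex monotone* if the following holds on each stage. The map $F$ is continuous, and Lipschitz in $(p,z)\in U\times\mathbb R^N$ uniformly in $t$. Each component of $F$ is convex in $(p,z)$ and nondecreasing in $z$. The system *realizes* $J$ if $J(u)=H(z(T,u))$ for all $u\in\mathcal U$, where $H:\mathbb R^N\to\mathbb R$ is convex and nondecreasing.

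The next lemma is the known direction [1], [2], [5].

*Lemma 1:* Let (3) be convex monotone. If $\zeta$ is absolutely continuous, $\zeta(0)\ge z_0$, and $\dot\zeta\ge F(t,u,\zeta)$ a.e., then $\zeta\ge z(\cdot,u)$. Moreover, $z(t,u)$ is convex in $(z_0,u)$ and nondecreasing in $z_0$. In particular, realizable functionals are convex.

*Proof:* The Picard operator of (3) preserves order and maps $\zeta$ below itself. Its iterates therefore decrease from $\zeta$, and they converge to $z$. This proves the first claim and monotonicity in $z_0$. A convex combination of two solutions satisfies the differential inequality for the same combination of the controls, which gives convexity. ■

The right-hand sides constructed below have a special form.

*Definition 2:* An *atom* is a function

$$c(t)|p|^2+\ell(z)+P(t,A_1p+A_2z),$$

together with a polytope $Q$. Here $c\ge0$ is continuous, $\ell$ is affine, $A_1,A_2$ are matrices, and $P(t,y)$ is continuous along with its first two derivatives in $y$. It is required that

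$$\nabla_y^2P(t,y)\succ0,\qquad \nabla\ell+A_2^{\mathsf T}\nabla_yP(t,y)\ge0,\qquad\forall y\in Q.\tag{4}$$

The term $P$ may be absent, in which case $\nabla\ell\ge0$. The atom is *polynomial* if $P$ is absent or is a polynomial independent of $t$.

In a *system of atoms*, each component of $F$ is a finite sum of atoms on each stage. For each of these atoms, it is required that $A_1p+A_2z(t,u)\in Q$ throughout that stage, for all $p\in U$ and $u\in\mathcal U$.

Replace each $P(t,\cdot)$ by the maximum of its tangent planes at the points of $Q$. This changes no values on $Q$, and hence no trajectories. By (4), the result is a convex monotone system. This extension is understood throughout.

Let $\mathcal S(t)$ be the set of functionals $u\mapsto z_i(t,u)$ obtained from systems of polynomial atoms on $[0,t]$. Systems can be run side by side, and a nonnegative combination of states can be added as a new state. Hence $\mathcal S(t)$ is a convex cone. It contains the constants, and it contains $\int_0^tc|u|^2ds$ for every step function $c\ge0$. The realizable functionals form a convex cone for the same reason.

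## III. REALIZING SMALL FUNCTIONALS

The following lemma realizes an arbitrary smooth functional after a large penalty is added. It is a dynamic form of the quadratic shifts used for delta-convex maps [14] and in $\alpha$BB relaxations [15]. What matters later is the uniformity of its constant.

*Lemma 2:* Let $\Gamma\ge1$, let $\bar U\supset U$ be a polytope, and let $y(\cdot,u)$ solve

$$\dot y=\omega(t)g(t,u(t),y),\qquad y(0)=y_0\in\mathbb R^d,$$

on $[0,T']\subset I$, with $\int_0^{T'}\omega\,dt\le\Gamma$. On each stage, suppose that:

- $\omega$ is a positive constant, and $g$ is continuous along with its first two derivatives in $(p,y)$;
- all trajectories lie in a box $Y\subset[-\Gamma,\Gamma]^d$, which may depend on the stage;
- $\|g(t,\cdot)\|_{C^2(\bar U\times Y)}\le\Gamma$.

Put $e(t,u)=\int_0^t\omega|u|^2ds$. There is a constant $C$, depending only on $d$, $m$ and $\Gamma$, with the following properties.

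(a) There is one convex monotone system such that $\psi(y(t,u))+Ce(t,u)$ is a convex nondecreasing function of its state $z(t,u)$, for every $t$ and every $\psi$ with $\|\psi\|_{C^2(Y)}\le\Gamma$ on the current box.

(b) If $g$ is a polynomial independent of $t$ on each stage, then $y_i(T',\cdot)+Ce(T',\cdot)\in\mathcal S(T')$ for every $i$.

*Proof:* Let $\rho=d(2\Gamma+1)$, and let $\chi$ range over the $3d$ functions $\pm\rho y_i-|y|^2$ and $y_i$. Choose $K\ge1$ larger than the norms of the gradients and Hessians, in $(p,y)$, of all the functions $\nabla\chi\cdot g$ and all admissible $\psi$. This choice depends only on $d,m,\Gamma$. Put $\lambda(t)=K\exp(K\int_0^t\omega\,ds)$.

Take as states $e$ and the functions $\lambda e+\chi(y)$. They include

$$z_i^\pm=\lambda e-|y|^2\pm\rho y_i.$$

Both $y$ and $r\equiv\lambda e-|y|^2$ are linear functions of these states:

$$y_i=\frac{z_i^+-z_i^-}{2\rho},\qquad r=\frac1{2d}\sum_i(z_i^++z_i^-).$$

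Differentiation gives $\dot e=\omega|u|^2$ and

$$\frac{d}{dt}\big(\lambda e+\chi(y)\big)=\omega\big[(\lambda-K)|u|^2+Kr+P(t,u,y)\big],$$

where $P=\nabla\chi\cdot g+K|p|^2+K|y|^2$. The Hessian of $P$ is positive definite on $\bar U\times Y$. On that set, the derivative of $Kr+P$ with respect to $z_j^\pm$ is

$$\frac K{2d}\pm\frac{\partial_{y_j}P}{2\rho}\ \ge\ \frac K{2d}-\frac{K(1+2\Gamma)}{2\rho}=0.$$

Thus the states form a system of atoms, which are polynomial in case (b).

The same computation shows that

$$\psi(y)+K\lambda e=Kr+\big(\psi(y)+K|y|^2\big)$$

is an atom. Both claims follow with $C=K^2\exp(K\Gamma)$, after adding a nonnegative multiple of $e$. ■

### A. Errors made in one time step

In this subsection $f$ is a polynomial independent of $t$, and $\bar U$ is a polytope with $U\subset\bar U\subset U_1$. Let $h=T/M$, $t_k=kh$ and $I_k=[t_k,t_{k+1}]$. Write $x_k=x(t_k,u)$, and let $R_k$ be the closure of $\{x(t_k,u):u\in\mathcal U\}$.

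*Lemma 3:* Let $W(x)$ and $S(p,x)$ be polynomials with

$$\|W\|_{C^4(X')}\le C_0,\qquad\|S-W-h\nabla W\cdot f\|_{C^2(\bar U\times X)}\le C_0h^2.\tag{5}$$

For all sufficiently small $h$, the functional

$$W(x_{k+1})-\frac1h\int_{I_k}S(u(t),x_k)\,dt+C_1h^2E_{t_k}+C_1h(E_{t_{k+1}}-E_{t_k})$$

belongs to $\mathcal S(t_{k+1})$. Given $C_0$, the constant $C_1$ is independent of $h$, $k$, $W$ and $S$.

*Proof:* Put $A=\nabla W\cdot f$ and consider states $y=(\xi,v,a)$ starting at $(x_0,0,0)$. On $[0,t_k]$, let $\omega=1$ and $g=(f(p,\xi),0,0)$. On $I_k$, let $\omega=1/h$ and

$$g=\left(0,\ f(p,\xi+hv),\ \frac{A(p,\xi+hv)-A(p,\xi)}h+\frac{(W+hA-S)(p,\xi)}{h^2}\right).$$

On $I_k$ we have $\xi=x_k$ and $\xi+hv=x(t,u)$. Therefore

$$h^2a(t_{k+1})=W(x_{k+1})-\frac1h\int_{I_k}S(u(t),x_k)\,dt.$$

The state $v$ stays in a fixed box. For small $h$, the point $\xi+hv$ lies in $X'$ whenever $\xi\in X$ and $v$ is in that box. The difference quotient of $A$ equals $\int_0^1\nabla_xA(p,\xi+\theta hv)\cdot v\,d\theta$. Hence (5) bounds $g$ in $C^2$, and so also bounds $a$, independently of $h$ and $k$.

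Finally, $\int\omega\,dt\le T+1$ and $e(t_{k+1},\cdot)=E_{t_k}+(E_{t_{k+1}}-E_{t_k})/h$. Apply Lemma 2(b) and multiply by $h^2$. ■

The second kind of error is small only near the reachable set, which need not be convex. One additional state overcomes this difficulty.

*Lemma 4:* Fix $h$, $k$ and $\sigma\in(0,1)$, and let $N_k$ be the closed $\sigma$-neighborhood of $R_k$. There is $\eta_k>0$ such that every polynomial $\Delta$ with $\|\Delta\|_{C^2(\bar U\times N_k)}\le\eta_k$ satisfies

$$\frac1h\int_{I_k}\Delta(u(t),x_k)\,dt+h^2E_{t_{k+1}}\in\mathcal S(t_{k+1}).$$

*Proof:* Choose a polynomial $\pi$ with $|\pi|\le1$ on $R_k$, and with $\pi\ge2$ at all points of $X$ at distance at least $\sigma/4$ from $R_k$. Choose a smooth $\theta$ supported in $N_k$ and equal to one within distance $\sigma/2$ of $R_k$.

Suppose $\|\Delta\|_{C^2(\bar U\times N_k)}\le\eta$. The quotient

$$\frac{(\theta(x)-1)\Delta(p,x)}{s-\pi(x)},$$

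taken to be zero within distance $\sigma/2$ of $R_k$, is smooth near $\bar U\times X\times[-1,1]$. Approximate it in $C^2$ on that set by a polynomial $D$, and put

$$\tilde\Delta(p,x,s)=\Delta(p,x)+(s-\pi(x))D(p,x,s).$$

This polynomial equals $\Delta$ when $s=\pi(x)$, and it can be made arbitrarily close to $\theta\Delta$ in $C^2$. We may therefore assume that its $C^2$ norm on $\bar U\times X\times[-1,1]$ is at most $C'\eta$, with $C'$ independent of $\Delta$ and $\eta$.

Propagate $x$ and $s=\pi(x)$ until $t_k$ and then hold them constant, so that $s\in[-1,1]$ on $I_k$. Add a state that integrates $\tilde\Delta/\eta$ over $I_k$. Lemma 2(b), with $\omega=1$, gives

$$\frac1\eta\int_{I_k}\Delta(u(t),x_k)\,dt+C''E_{t_{k+1}}\in\mathcal S(t_{k+1}),$$

where $C''$ is independent of $\Delta$ and $\eta$. Take $\eta=\eta_k\equiv h^3/C''$ and multiply by $\eta_k/h$. ■

## IV. DUAL COST-TO-GO FUNCTIONS

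In this section $f$ and $\phi$ are polynomials independent of $t$, and $J-\mu E$ is convex with $\mu>0$. Multiply $f$ and $\phi$ by smooth compactly supported cutoffs, equal to one near $U_1\times X'$ and $X'$, respectively. This does not change $J$. Let $\Phi(p,x)$ be the state reached from $x$ after time $h$ under the constant control $p$.

The next lemma separates the current control from the current state by conjugacy. Related max-plus expansions are used in dynamic programming [16].

*Lemma 5:* There are $\sigma\in(0,1)$, a polytope $\bar U$ with $U\subset\bar U\subset U_1$, and constants $B,C_2$ such that the following holds for all sufficiently small $h=T/M$. There are families $\mathcal V_0,\dots,\mathcal V_M$ of smooth functions of $C^4(\mathbb R^n)$ norm at most $C_2$, with $\mathcal V_M=\{\phi\}$. To every $W\in\mathcal V_{k+1}$ correspond functions $W_\beta\in\mathcal V_k$ such that

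$$W(\Phi(p,x))=\max_{|\beta|\le B+1}\big[W_\beta(x)+h\beta\cdot p\big]\tag{6}$$

on a neighborhood of $\bar U\times N_k$, where $N_k$ is as in Lemma 4. There the bracket is smooth in $(\beta,p,x)$, its Hessian in $\beta$ is negative definite, and its maximizer satisfies $|\beta|\le B$.

*Proof:* For $w=(w_k,\dots,w_{M-1})$, let $V_k(x,w)$ be the terminal cost obtained from the state $x$ at time $t_k$ with the control $w_j$ on $I_j$. Give such sequences the norm $\max_j|w_j|$.

*Sensitivity bounds.* Let $x(\cdot)$ be this trajectory, and let $a(\cdot)$ solve $\dot a=-f_x^{\mathsf T}a$ with $a(T)=\nabla\phi(x(T))$. Then

$$G_j(x,w)\equiv\frac1h\nabla_{w_j}V_k=\frac1h\int_{I_j}f_p(w_j,x(t))^{\mathsf T}a(t)\,dt.$$

Differentiate the state and adjoint equations and apply Gronwall's inequality. This shows that $V_k$, $G=(G_j)$ and their derivatives of each fixed order are bounded in the maximum norm, independently of $k$ and $M$. Let $B$ bound all $|G_j|$. The derivatives of $x(\cdot)$ and $a(\cdot)$ with respect to a single $w_j$ are $O(h)$, so

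$$\|\partial G_i/\partial w_j\|\le C_3h,\qquad i\ne j.\tag{7}$$

Strong convexity gives $D_wG\succeq2\mu\,\mathrm{Id}$ on $R_k\times U^{M-k}$. The matrix $D_wG$ is symmetric and uniformly Lipschitz in the induced maximum norm. The spectral norm of a symmetric matrix is at most any induced norm. Hence there is $\delta\in(0,1)$, independent of $k$ and $M$, such that

$$D_wG\succeq\mu\,\mathrm{Id}\quad\text{if }\operatorname{dist}(x,R_k)\le\delta\text{ and }w\in U_\delta^{M-k}.\tag{8}$$

*Definition of the families.* Choose a smooth convex $\gamma\ge0$ that vanishes on $U_{\delta/8}$ and satisfies

$$\gamma(p)>(2B+2)\operatorname{dist}(p,U)\quad\text{if }\operatorname{dist}(p,U)\ge\delta/2.$$

A mollification of a large multiple of $\max(\operatorname{dist}(\cdot,U)-\delta/4,0)$ has these properties. For $b=(b_k,\dots,b_{M-1})$ with all $|b_j|\le B+1$, and for $\operatorname{dist}(x,R_k)<\delta$, define

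$$W_{k,b}(x)=\min_{w\in U_\delta^{M-k}}\Big[V_k(x,w)+h\sum_j\big(\gamma(w_j)-b_j\cdot w_j\big)\Big].\tag{9}$$

The minimizer is unique by (8). Each of its entries lies in $U_{\delta/2}$, since otherwise projecting that entry onto $U$ would lower the objective. It therefore solves

$$G_j(x,w)+\nabla\gamma(w_j)=b_j,\qquad k\le j<M.\tag{10}$$

*Uniform smoothness.* The Jacobian $\mathcal H$ of (10) in $w$ satisfies $\mathcal H\succeq\mu\,\mathrm{Id}$. Suppose $\mathcal Hv=c$ with $\max_j|c_j|\le1$. Then $\mu\sum_j|v_j|^2\le\sum_j|v_j|$, and the Cauchy–Schwarz inequality gives $h\sum_j|v_j|\le T/\mu$. By (7), the $i$th block row now gives

$$\mu|v_i|\le|\mathcal H_{ii}v_i|\le1+C_3T/\mu.$$

Thus $\mathcal H^{-1}$ is bounded in the maximum norm, independently of $k$, $M$ and $b$.

By the implicit function theorem, the minimizer $w(x,b)$ is smooth. Repeated differentiation of (10) bounds its derivatives in $x$ uniformly. Since $\nabla W_{k,b}(x)=\nabla_xV_k(x,w(x,b))$, the functions (9) are uniformly bounded in $C^4$.

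Multiply them by a cutoff that equals one within distance $\delta/2$ of $R_k$ and is supported at distance less than $\delta$. Mollifying an indicator function gives such a cutoff with derivative bounds independent of $k$ and $M$. For $k<M$, the resulting functions form $\mathcal V_k$.

*The recursion.* Put $\sigma=\delta/4$ and choose $U\subset\bar U\subset U_{\delta/16}$. We have $\Phi(p,x)=x+O(h)$ and $\Phi(U\times R_k)\subset R_{k+1}$. So, for small $h$, a neighborhood of $\bar U\times N_k$ is mapped to within $\delta/2$ of $R_{k+1}$.

Let $W=W_{k+1,b}$ and $W_\beta=W_{k,(\beta,b)}$. Let $w'$ be the minimizer defining $W(\Phi(p,x))$. If $k+1=M$, then $W=\phi$, and $b$ and $w'$ are empty. Testing (9) with $(p,w')$ gives

$$W_\beta(x)\le W(\Phi(p,x))-h\beta\cdot p.$$

For $\beta=G_k(x,(p,w'))$, the point $(p,w')$ solves (10), so equality holds, and $|\beta|\le B$. Finally,

$$\nabla_\beta^2W_\beta=-h(\mathcal H^{-1})_{kk}\prec0.\qquad■$$

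The maximum in (6) involves infinitely many functions. It is next replaced by a polynomial atom in finitely many of them. The intermediate log-sum-exp approximation is familiar [8], but here two derivatives must converge.

*Lemma 6:* Let $W\in\mathcal V_{k+1}$ and $\eta>0$. There are $W_0,\dots,W_q\in\mathcal V_k$ and a polynomial atom

$$\Lambda(p,\zeta)=\zeta_0+P(p,\zeta_1-\zeta_0,\dots,\zeta_q-\zeta_0)\tag{11}$$

such that

$$\big\|W(\Phi(p,x))-\Lambda(p,W_0(x),\dots,W_q(x))\big\|_{C^2(\bar U\times N_k)}<\eta.$$

The arguments of $P$ occurring here lie in the interior of its polytope $Q$.

*Proof:* Write $y=(p,x)$, denote the bracket in (6) by $\Psi(\beta,y)$, and let $\beta^*(y)$ be its maximizer. For $\tau>0$, put

$$S_\tau(y)=\tau\log\int_{|\beta|\le B+1}\exp(\Psi(\beta,y)/\tau)\,d\beta.$$

Under the probability density proportional to the integrand,

$$\nabla S_\tau=\mathbb E\,\Psi_y,\qquad\nabla^2S_\tau=\mathbb E\,\Psi_{yy}+\tau^{-1}\operatorname{Cov}(\Psi_y).$$

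Substitute $\beta=\beta^*+\sqrt\tau\,v$. The maximizer is at distance at least one from the boundary, and strong concavity supplies a Gaussian majorant. By Taylor's formula and dominated convergence, the moments of $v$ tend to those of a centered Gaussian with covariance $(-\Psi_{\beta\beta})^{-1}$, uniformly on $\bar U\times N_k$.

It follows that $S_\tau$, $\nabla S_\tau$ and $\nabla^2S_\tau$ converge uniformly, as $\tau\to0$, to

$$\Psi,\qquad\Psi_y,\qquad\Psi_{yy}-\Psi_{y\beta}\Psi_{\beta\beta}^{-1}\Psi_{\beta y},$$

evaluated at $\beta^*$. By (6), these are $W\circ\Phi$ and its first two derivatives.

Fix a small $\tau$ and replace the integral by a fine Riemann sum with nodes $\beta_0,\dots,\beta_q$ and equal weights. With $W_j=W_{\beta_j}$, the required estimate then holds with $\Lambda$ replaced by

$$c+\tau\log\sum_{j=0}^q\exp\big((\zeta_j+h\beta_j\cdot p)/\tau\big),$$

for a constant $c$. This function has the form (11) with a smooth convex $P$. The last $q$ partial derivatives of $P$ are positive and have sum less than one.

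Take a box $Q$ whose interior contains all the arguments that occur. Add a small multiple of the squared norm to $P$, and then approximate it by a polynomial in $C^2(Q)$. The strict inequalities persist and the Hessian is positive definite, so (4) holds. ■

## V. REALIZING END-POINT MAPS OF CONTROL SYSTEMS

*Theorem 1:* Suppose that Assumption 1 holds and $J$ is strongly convex. Then $J$ is realized by a convex monotone system. If $f$ and $\phi$ are polynomials, then $J\in\mathcal S(T)$.

*Proof:* *Step 1: polynomial data, with an added penalty.* Let $f$ and $\phi$ be polynomials independent of $t$. We show that $J+\varepsilon E\in\mathcal S(T)$ for every $\varepsilon>0$.

Take $\sigma$ and $\bar U$ from Lemma 5, fix a small $h$, and take the numbers $\eta_k$ from Lemma 4. Start from $\mathcal W_M=\{\phi\}$ and work backward. Apply Lemma 6 with accuracy $\eta_k/2$ to each $W\in\mathcal W_{k+1}$, obtaining an atom $\Lambda_W$ and functions $W_0,\dots,W_q$. Collect all these functions in a finite set $\mathcal W_k\subset\mathcal V_k$.

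Taylor's formula along the flow and the bound $C_2$ give

$$\|W\circ\Phi-W-h\nabla W\cdot f\|_{C^2}=O(h^2),$$

uniformly in $W$ and $k$. Approximate each of the finitely many $W$ by a polynomial $\tilde W$ in $C^4(X')$, taking for $\tilde\phi$ the original polynomial $\phi$. Approximate each $W\circ\Phi$ by a polynomial $S_W$ in $C^2(\bar U\times X)$. If these approximations are close enough, then:

- each pair $(\tilde W,S_W)$ satisfies (5), with $C_0$ independent of $h$;
- the polynomial $\Delta_W\equiv S_W-\Lambda_W(p,\tilde W_0,\dots,\tilde W_q)$ has $C^2(\bar U\times N_k)$ norm at most $\eta_k$;
- the arguments of each atom remain in its polytope.

Define $\Pi_0=0$ and

$$\Pi_{k+1}=\Pi_k+C_1h^2E_{t_k}+C_1h(E_{t_{k+1}}-E_{t_k})+h^2E_{t_{k+1}}.$$

We claim that

$$\tilde W(x_k)+\Pi_k\in\mathcal S(t_k),\qquad\forall W\in\mathcal W_k.\tag{12}$$

For $k=0$ these functionals are constants. Assume (12), and let $W\in\mathcal W_{k+1}$. Produce the states $\zeta_j=\tilde W_j(x_k)+\Pi_k$ at time $t_k$, and hold the systems that produce them constant on $I_k$. Add a state that integrates $\Lambda_W(u(t),\zeta)/h$ over $I_k$.

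By (11), the common term $\Pi_k$ cancels in the arguments of $P$ and passes additively through $\Lambda_W$. Hence

$$\Pi_k+\frac1h\int_{I_k}\Lambda_W\big(u(t),\tilde W_0(x_k),\dots,\tilde W_q(x_k)\big)\,dt\in\mathcal S(t_{k+1}).$$

Add the functional of Lemma 4 for $\Delta_W$ and that of Lemma 3 for $(\tilde W,S_W)$. The integrals cancel, leaving $\tilde W(x_{k+1})+\Pi_{k+1}$. This proves (12).

In particular, $J+\Pi_M\in\mathcal S(T)$. Now $\Pi_M=\int_0^Tc(t)|u|^2dt$ for a step function satisfying

$$0\le c\le(C_1T+C_1+T)h.$$

For small $h$ we have $c\le\varepsilon$. Adding $\int_0^T(\varepsilon-c)|u|^2dt$ completes the step.

*Step 2: polynomial data.* Adjoin $t$ and $E_t$ to the state. Step 1 applies to the strongly convex functional $J-\frac\mu2E$. Taking $\varepsilon=\mu/2$ gives $J\in\mathcal S(T)$.

*Step 3: general data.* Choose polynomials $\tilde f,\tilde\phi$ that approximate $f,\phi$ and their first two derivatives in $(p,x)$ to within $\nu$ on $I\times U_1\times X'$. Let $\tilde x$ and $\tilde J$ be the corresponding solution and cost. For small $\nu$, Gronwall's inequality shows that $\tilde x$ exists on $I$ and that $|x-\tilde x|\le C_4\nu$.

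Fix $\kappa\in(0,1)$, and use the states $x$ and $v=(x-\tilde x)/\kappa$. Then

$$\dot v=\frac{f(t,u,x)-\tilde f(t,u,x-\kappa v)}\kappa,\qquad\frac{J-\tilde J}\kappa=\frac{\phi(x)-\tilde\phi(x-\kappa v)}\kappa\bigg|_{t=T}.$$

Consider the two quotients on the right for $p\in U_1$, $x\in X$ and $\max_i|v_i|\le C_4\nu/\kappa$. Their derivatives of order at most two that involve $v$ are bounded independently of $\kappa$ and of small $\nu$. Their values, and their other derivatives of order at most two, tend to zero as $\nu\to0$ by uniform continuity.

For $\nu$ small enough, depending on $\kappa$, Lemma 2(a) therefore applies with $\Gamma$ independent of $\kappa$. It shows that both functionals

$$\pm(J-\tilde J)+C\kappa E$$

are realizable, and hence convex, with $C$ independent of $\kappa$.

Choose $\kappa$ with $2C\kappa<\mu$. Then

$$\tilde J-C\kappa E=(J-2C\kappa E)+(\tilde J-J+C\kappa E)$$

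is strongly convex and has polynomial data. It is realizable by Step 2. Adding $J-\tilde J+C\kappa E$ realizes $J$. ■

*Corollary 1:* Under Assumption 1, $J$ is convex if and only if $J+\varepsilon E$ is realized by a convex monotone system for every $\varepsilon>0$.

*Proof:* If $J$ is convex, apply Theorem 1 to $J+\varepsilon E$. Conversely, apply Lemma 1 and let $\varepsilon\to0$. ■

*Remark 1:* Let $J^c\le J$ be any convex relaxation that is the output of an auxiliary system satisfying Assumption 1. For every $\varepsilon>0$, the functional

$$J^c+\varepsilon\Big(E-T\max_{p\in U}|p|^2\Big)$$

is again a relaxation, and it is generated by a convex monotone system. Thus, when additional states are allowed, propagating convexity as in [1] loses arbitrarily little against any such auxiliary system. For $U=[-1,1]^m$, it loses nothing at bang-bang controls.

A whole output trajectory can also be realized by one system.

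*Corollary 2:* Suppose that Assumption 1 holds and that, for some $\mu>0$, the functional $\phi(x(t,\cdot))-\mu E_t$ is convex for every $t\in I$. Then there are a convex monotone system and convex nondecreasing functions $H_t$ such that

$$\phi(x(t,u))=H_t(z(t,u)),\qquad\forall(t,u)\in I\times\mathcal U.$$

*Proof:* Fix $p_0\in U$ and a grid of width $h$. Use Theorem 1 to realize $\phi(x_{k+1})-\frac\mu2E_{t_{k+1}}$ on $[0,t_{k+1}]$ for each $k$, and hold each system constant afterward. For $t\in I_k$, let $\Phi_t$ be the flow of (2) from $t$ to $t_{k+1}$ under the control $p_0$.

Continue the $k$th realization from time $t$ with the control $p_0$. By Lemma 1,

$$\phi(\Phi_t(x(t,u)))-\tfrac\mu2E_t(u)$$

is a convex nondecreasing function of its state at time $t$.

The functions $\psi_t=\phi-\phi\circ\Phi_t$ tend to zero in $C^2(X)$ as $h\to0$, uniformly in $t$. For small $h$, Lemma 2(a) therefore provides one further system that yields $\psi_t(x(t,u))+\frac\mu2E_t(u)$ for all $t$. Add the two outputs. ■

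### A. Exact convex programs

If (3) realizes $J$, then Lemma 1 gives

$$J(u)=\min\big\{H(\zeta(T)):\ \zeta(0)=z_0,\ \ \dot\zeta\ge F(t,u,\zeta)\text{ a.e.}\big\}.\tag{13}$$

The constraints in (13) are jointly convex in the control, the state and its derivative. Under the hypotheses of Theorem 1, problem (1) is therefore the projection of a fully convex control problem of the kind studied in [17]. Strongly convex terminal constraints can be included by running their realizations side by side. For polynomial data, more is true.

*Theorem 2:* Suppose that Assumption 1 holds, $f$ and $\phi$ are polynomials, and $J$ is strongly convex. Then there are $z_0\in\mathbb R^N$ and a symmetric matrix $\mathcal M(t;p,\zeta,v,s)$ of fixed size, piecewise continuous in $t$ and affine in the finite-dimensional variables $(p,\zeta,v,s)$, such that for every $u\in\mathcal U$,

$$\begin{aligned}J(u)=\min_{v,s}\ &\zeta_1(T)\\\text{s.t. }&\dot\zeta=v,\quad\zeta(0)=z_0,\\&\mathcal M(t;u(t),\zeta(t),v(t),s(t))\succeq0\quad\text{a.e. in }I.\end{aligned}$$

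The minimum is taken over bounded measurable $v$ and $s$.

*Proof:* By Theorem 1, $J=z_1(T,\cdot)$ for a system of polynomial atoms. Introduce a variable $s_0\ge|p|^2$. For each atom containing a term $P$, introduce a variable $s_P$ subject to

$$A_1p+A_2\zeta\in Q,\qquad s_P\ge P(A_1p+A_2\zeta).$$

The first constraint is an LMI by a Schur complement. The others are LMIs in additional variables by Lemma 7 in the Appendix.

Require $v_i$ to be at least the sum of $c(t)s_0+\ell(\zeta)+s_P$ over the atoms of $F_i$. Collect these constraints in a block diagonal matrix, padded to the same size on all stages.

Every feasible $\zeta$ satisfies the differential inequality in (13), so $\zeta_1(T)\ge J(u)$. The trajectory $z(\cdot,u)$ is feasible, with auxiliary variables that are polynomials in $(u(t),z(t,u))$ on each stage. ■

## VI. THE ROLE OF STRONG CONVEXITY

Let $T=1$ and $U=[-1,1]$. For $\varepsilon\ge0$, define

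$$J_\varepsilon(u)=\int_0^1\Big(u(t)-\int_0^1u\,ds\Big)^4dt+\varepsilon E(u).$$

This functional is convex. It is a polynomial in the final state of the system $\dot x_j=u^j$, $x_j(0)=0$, $j=1,\dots,4$. The proof below combines the Borsuk–Ulam argument of [18] with a counting argument of the kind used for linear extended formulations [19].

*Theorem 3:* If $J_\varepsilon$ is realized by a convex monotone system with $N$ states, then $\varepsilon\ge N^{-2}16^{-N}$. In particular, $J_0$ has no such realization.

*Proof:* Take $q=2^N+1$ equally spaced levels $c_1,\dots,c_q$ from $-\frac14$ to $\frac14$. Divide $[0,\frac12]$ into $q$ intervals, and let $u=c_l$ on the $l$th of them. For each $j$, some constant $w_j\in U$ on $[\frac12,1]$ makes the mean of the whole control equal to $c_j$.

Write $Z(u)=z(\frac12,u)$. Let $H_j$ map a state at time $\frac12$ to the final output under the control $w_j$. By Lemma 1, $Z$ is convex, and $H_j$ is convex and nondecreasing. By Gronwall's inequality, $Z$ is Lipschitz in $L^1$.

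Fix $l$, a number $s\in(0,\frac12)$, and an interval of length $\alpha$ on which $u=c_l$. For a unit vector $\xi\in\mathbb R^{N+2}$, divide this interval into consecutive pieces of lengths $\alpha\xi_i^2$. Let $v=s\operatorname{sign}\xi_i$ on the $i$th piece, and $v=0$ elsewhere. The map

$$\xi\longmapsto\Big(Z(u+v)-Z(u-v),\ \int v\,dt\Big)\in\mathbb R^{N+1}$$

is continuous and odd, so it has a zero.

At that zero, $D\equiv Z(u+v)-Z(u)$ is nonnegative by convexity, and $D=O(\alpha)$. Since $v$ has mean zero,

$$H_j(Z(u)+D)-H_j(Z(u))=\alpha s^2m_{jl},\qquad m_{jl}\equiv6(c_j-c_l)^2+s^2+\varepsilon.$$

Let $\alpha\to0$ along a sequence for which $D/(\alpha s^2)$ converges to some $d^l\ge0$. The formula for the directional derivative of a convex function gives

$$m_{jl}=\max\{a\cdot d^l:a\in\partial H_j(Z(u))\}.$$

These subgradients are nonnegative. Let $a_i^j$ be the largest $i$th coordinate among them. Then

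$$\max_ia_i^jd_i^l\le m_{jl}\le N\max_ia_i^jd_i^l.\tag{14}$$

Put $\theta=3\cdot4^{-N-1}/N$. Suppose $\varepsilon<2\theta^2$, and choose $s$ with $s^2+\varepsilon<2\theta^2$. Then all $m_{jl}\le2$, each $m_{ll}<2\theta^2$, and $m_{jl}\ge2N\theta$ for $j\ne l$. Define

$$a_i^*=\max_ja_i^j,\qquad\mathcal I_j=\{i:a_i^j\ge\theta a_i^*\}.$$

For $j\ne l$, (14) supplies an index $i$ with $a_i^jd_i^l\ge2\theta$. Since $a_i^*d_i^l\le2$, this index belongs to $\mathcal I_j$. It does not belong to $\mathcal I_l$, because

$$a_i^ld_i^l<2\theta^2\le\theta a_i^*d_i^l.$$

The sets $\mathcal I_j$ are therefore $2^N+1$ distinct subsets of $\{1,\dots,N\}$, which is impossible. Hence $\varepsilon\ge2\theta^2>N^{-2}16^{-N}$. ■

## VII. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

Under Assumption 1, every strongly convex cost is exactly the output of a finite-dimensional, time-varying convex monotone system. For polynomial data it also has an exact description by linear dynamics and an LMI. The standard sufficient condition thus characterizes convexity, up to a change of realization and an arbitrarily small quadratic penalty. Theorem 3 shows that both the penalty and the additional states are needed in general.

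### B. Future work

These are representation results, and they do not supply an efficient algorithm. The construction may use very many states, and no upper bound comparable to Theorem 3 has been proved. It remains to determine the smallest number of states, and to decide when a time-invariant system has a time-invariant convex monotone realization.

## APPENDIX

The following argument is that of Helton and Nie [12] and Lasserre [13], specialized to polytopes.

*Lemma 7:* Let $P$ be a polynomial whose Hessian is positive definite on a polytope $Q$. Then $\{(y,s):y\in Q,\ s\ge P(y)\}$ is the projection of the solution set of an LMI. The additional variables can be chosen as monomials in $y$.

*Proof:* Write $Q=\{y:g_i(y)\ge0,\ 0\le i\le r\}$, with $g_i$ affine and $g_0=1$. Let $\mathcal Q$ be the set of sums $\sum_ig_i\sigma_i$ in which each $\sigma_i$ is a sum of squares of polynomials.

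The theorem of Scherer and Hol [20] states the following. If $\mathcal Q$ contains $c-|y|^2$ for some constant $c$, then every symmetric polynomial matrix that is positive definite on $Q$ equals $\sum_ig_iB_i^{\mathsf T}B_i$ for some polynomial matrices $B_i$. The hypothesis holds here, since $R\pm y_j\in\mathcal Q$ for large $R$ by Farkas' lemma, and

$$2R(R^2-y_j^2)=(R-y_j)^2(R+y_j)+(R+y_j)^2(R-y_j).$$

Apply the theorem to $\nabla^2P$. With $y_\theta=(1-\theta)\bar y+\theta y$, Taylor's formula becomes

$$\begin{aligned}&P(y)-P(\bar y)-\nabla P(\bar y)\cdot(y-\bar y)\\&\quad=\sum_i\int_0^1(1-\theta)\big[(1-\theta)g_i(\bar y)+\theta g_i(y)\big]\,|B_i(y_\theta)(y-\bar y)|^2d\theta.\end{aligned}\tag{15}$$

Let $d$ exceed the degrees of $P$ and of all $B_i$. Consider the linear functionals $L$ on polynomials of degree at most $2d+1$ such that $L(1)=1$ and $L(g_ia^2)\ge0$ for all $i$ and all polynomials $a$ of degree at most $d$. These conditions form an LMI.

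For such an $L$, the point $\bar y=L(y)$ lies in $Q$, and applying $L$ to (15) gives $L(P)\ge P(\bar y)$. Conversely, evaluation at any point of $Q$ is such a functional. The required set therefore consists exactly of the pairs $(L(y),s)$ with $s\ge L(P)$. ■

## References

[1] J. K. Scott and P. I. Barton, "Convex relaxations for nonconvex optimal control problems," in *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, 2011.

[2] V. Azhmyakov and J. Raisch, "Convex control systems and convex optimal control problems with constraints," *IEEE Trans. Automat. Contr.*, vol. 53, no. 4, pp. 993–998, 2008.

[3] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[4] K. J. Kircher and K. M. Zhang, "Convexity and monotonicity in nonlinear optimal control under uncertainty," arXiv:1904.00987, 2019.

[5] M. Keller-Ressel, E. Mayerhofer, and A. G. Smirnov, "On convexity of solutions of ordinary differential equations," *J. Math. Anal. Appl.*, vol. 368, pp. 247–253, 2010.

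[6] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automat. Contr.*, vol. 16, no. 6, pp. 621–634, 1971.

[7] Y. Chen, Y. Shi, and B. Zhang, "Optimal control via neural networks: A convex approach," in *Proc. Int. Conf. Learning Representations*, 2019.

[8] G. C. Calafiore, S. Gaubert, and C. Possieri, "Log-sum-exp neural networks and posynomial models for convex and log-log-convex data," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 3, pp. 827–838, 2020.

[9] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, no. 4, pp. 1643–1666, 2008.

[10] B. Houska and B. Chachuat, "Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control," *J. Optim. Theory Appl.*, vol. 162, pp. 208–248, 2014.

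[11] B. Houska and B. Chachuat, "Global optimization in Hilbert space," *Math. Program.*, vol. 173, pp. 221–249, 2019.

[12] J. W. Helton and J. Nie, "Semidefinite representation of convex sets," *Math. Program.*, vol. 122, pp. 21–64, 2010.

[13] J. B. Lasserre, "Convex sets with semidefinite representation," *Math. Program.*, vol. 120, pp. 457–477, 2009.

[14] L. Veselý and L. Zajíček, "Delta-convex mappings between Banach spaces and applications," *Dissertationes Math.*, vol. 289, 1989.

[15] I. Papamichail and C. S. Adjiman, "A rigorous global optimization algorithm for problems with ordinary differential equations," *J. Glob. Optim.*, vol. 24, no. 1, pp. 1–33, 2002.

[16] W. H. Fleming and W. M. McEneaney, "A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering," *SIAM J. Control Optim.*, vol. 38, no. 3, pp. 683–710, 2000.

[17] R. T. Rockafellar, "Conjugate convex functions in optimal control and the calculus of variations," *J. Math. Anal. Appl.*, vol. 32, pp. 174–222, 1970.

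[18] A. Pinkus, "A simple proof of the Hobby–Rice theorem," *Proc. Amer. Math. Soc.*, vol. 60, pp. 82–84, 1976.

[19] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, vol. 43, pp. 441–466, 1991.

[20] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, pp. 189–211, 2006.
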